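\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}

\title{Nearly Tight Rates for Bregman Backward Forward Methods\\ with Limited Primal Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean geometry, the accelerated backward forward method reaches the rate $\mathcal O(1/N^2)$ while evaluating gradients only at outputs of its backward step. The standard accelerated Bregman methods evaluate them at mixtures of such outputs. We determine how much mixing is needed. We consider span methods for a smooth convex objective and a strongly convex kernel, both with respect to the Euclidean norm, which use $N$ gradients and take at most $m$ of them at mixtures. The worst case is over the dimension, the objective and the starting point. For the Fermi--Dirac entropy, the optimal rate is $1/(N+m^2)$, up to a factor $\mathcal O(N^\varepsilon)$ for every $\varepsilon>0$. For the worst kernel with condition number $\kappa\ge N^\varepsilon$, it is $1/(N+m^2+Nm/\kappa)$, up to the same factor. The lower bounds hold for every choice of coefficients. In particular, with the Fermi--Dirac entropy, $\sqrt N$ mixing steps give no polynomial gain over mirror descent, and the rate $\mathcal O(1/N^2)$ requires $N^{1-o(1)}$ of them.
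\end{abstract}

\section{Introduction}
Let $H$ be a finite-dimensional Euclidean space. We study the problem
\begin{equation}\label{P}
\min_{x\in\overline C} f(x),
\end{equation}
where $f:H\to\R$ is convex and $L$-smooth, and $C$ is the interior of the domain of a \emph{kernel} $h$, that is, of a $1$-strongly convex Legendre function. Thus $\nabla h:C\to H$ is a bijection, whose inverse is the mirror map $\nabla h^*$. We suppose that \eqref{P} has a solution $x^*\in\dom h$, and write
$$f^*=f(x^*),\qquad D_h(w,x)=h(w)-h(x)-\langle\nabla h(x),w-x\rangle .$$

In Euclidean geometry, a constraint or a nonsmooth convex term $g$ can be handled by FISTA \cite{BT}, or by the accelerated backward forward method of Taylor, Hendrickx and Glineur \cite[FPGM2]{THG}:
\begin{equation}\label{ABF}\tag{ABF}
\left\{\begin{array}{rcl}
y_{k+1}&=&x_k-s\nabla f(x_k),\\[2pt]
z_{k+1}&=&y_{k+1}+\lambda_{k+1}(y_{k+1}-y_k)+\frac{\lambda_{k+1}s}{\gamma_k}(z_k-x_k),\\[2pt]
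x_{k+1}&=&\prox_{\gamma_{k+1}g}(z_{k+1}),
\end{array}\right.
\end{equation}
with $s\in(0,1/L]$ and $\gamma_{k+1}=(1+\lambda_{k+1})s$. For Nesterov's choice of $(\lambda_k)$, Wang and Peypouquet \cite{WP} proved the rate $\mathcal O(1/k^2)$. In \eqref{ABF}, all linear combinations are formed before the backward step, and the gradient is evaluated at the output of that step.

This order is attractive for \eqref{P}, because an extrapolation in the dual variable can never leave $C$. It leads to
\begin{equation}\label{BABF}\tag{B-ABF}
\left\{\begin{array}{rcl}
y_{k+1}&=&\nabla h(x_k)-s\nabla f(x_k),\\[2pt]
z_{k+1}&=&y_{k+1}+\lambda_{k+1}(y_{k+1}-y_k),\\[2pt]
x_{k+1}&=&\nabla h^*(z_{k+1}),
\end{array}\right.
\end{equation}
with $y_0=\nabla h(x_0)$. The correction term has disappeared since $z_k=\nabla h(x_k)$. Mai and Johansson \cite{MJ} use the same order for Anderson acceleration. However, the standard methods with rate $\mathcal O(1/k^2)$ for a general kernel \cite{Nes,AT,Tseng,AO} work differently. A typical one is
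\begin{equation}\label{AMD}\tag{AMD}
\left\{\begin{array}{rcl}
x_k&=&\big(1-\frac1{t_k}\big)u_k+\frac1{t_k}v_k,\\[2pt]
v_{k+1}&=&\nabla h^*\big(\nabla h(v_k)-\frac{t_k}{L}\nabla f(x_k)\big),\\[2pt]
u_{k+1}&=&\big(1-\frac1{t_k}\big)u_k+\frac1{t_k}v_{k+1},
\end{array}\right.
\end{equation}
with $u_0=v_0=x_0$ and $t_k=\frac{k+2}{2}$. Here each gradient after the first is evaluated at a \emph{mixture} of outputs of the mirror map. For entropic kernels, such a mixture generally leaves the exponential family generated by the previous gradients.

We ask how often an accelerated method has to mix. Consider span methods that use $N$ gradients, at most $m$ of them at mixtures, and measure the error in units of $LD_h(x^*,x_0)$, in the worst case over the dimension, the objective and the starting point. For every $\varepsilon>0$, we determine the optimal error up to a factor $\mathcal O(N^\varepsilon)$. It is
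$$\frac1{N+m^2}\qquad\text{for the Fermi--Dirac entropy on the unit cube,}$$
and
$$\frac{1}{N+m^2+Nm/\kappa}\qquad\text{for the worst kernel with } I\preceq\nabla^2h\preceq\kappa I,\text{ when }\kappa\ge N^\varepsilon .$$
For the entropy, no combination of the two kinds of steps is therefore polynomially better than the better of $N$ steps of mirror descent and $m+1$ steps of \eqref{AMD}. In particular, no choice of parameters gives \eqref{BABF} a rate $\mathcal O(N^{-p})$ with $p>1$. Bounded curvature allows a third regime, which is attained by a two-level method.

The closest earlier work is that of Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB}, who introduced the span model used here and proved that the rate $1/N$ is optimal under relative smoothness. Aguirre and Ostrovskii \cite{AgO} rule out acceleration for functions that are smooth relative to the entropy on the simplex. In those works, the obstruction comes from the class of objectives. Our problems are all solved at the rate $1/N^2$ by \eqref{AMD}, and the obstruction comes from the placement of the gradient evaluations.

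Our construction starts from the smoothed maximum with offsets of \cite{NY,GN,DTAB}, and it is a zero-chain argument in the spirit of \cite{CDHS}. The new ingredient is a recursion in which progress on one term of the maximum saturates the mirror map, and thereby activates a smaller problem of the same kind.

Section \ref{S:model} defines the class of methods. Section \ref{S:est} contains the construction and its technical estimations. The upper bound is proved in Section \ref{S:upper}, and the two lower bounds in Sections \ref{S:entropy} and \ref{S:cond}. Section \ref{S:fb} treats the order used by FISTA, with a constant step on the simplex, and Section \ref{S:concl} closes the paper.

\section{Mixing steps and span properties}\label{S:model}
Given $x_0,\dots,x_{k-1}\in C$, set
$$Z_k=\aff\{\nabla h(x_j):j<k\}+\spn\{\nabla f(x_j):j<k\},\qquad X_k=\aff\nabla h^*(Z_k).$$

\begin{definition}\label{D:run}
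Let $0\le m<N$. A sequence $x_0,\dots,x_N\in C$ is an \emph{$(N,m)$-run} if $x_k\in X_k$ for $1\le k\le N$, and $x_k\in\nabla h^*(Z_k)$ for all but at most $m$ indices $k\in\{1,\dots,N-1\}$. The exceptional indices are the \emph{mixing steps}, and $x_N$ is the \emph{output}.
\end{definition}

If the origin is moved to $x_0$ and $h$ is replaced by $D_h(\cdot,x_0)$, this is the model of \cite[Definition 4]{DTAB}, with free calls to $\nabla h^*$ and a separate count of the mixing steps.

\begin{remark}
The coefficients are unrestricted, so they may be random or depend on $f$ in any way. Mixing at the output is not counted. The case $m=0$ contains \eqref{BABF}, mirror descent with any step sizes, dual averaging, Anderson acceleration in the dual variable, and minimization of $f\circ\nabla h^*$ over $Z_k$. After a mixing step, both $\nabla f$ and $\nabla h$ at the mixture remain available for all later steps.
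\end{remark}

Both lower bounds rest on the following count.

\begin{lemma}\label{L:clock}
Let $n_0=2m+2$, and let $T$ be an integer with $N\le(m+1)T$. Suppose that $H$ is an orthogonal sum $H_1\oplus\dots\oplus H_{n_0}$, and that $h$ is a sum of kernels on the factors. Let $(W_k)_{k\ge0}$ be a nondecreasing sequence of subspaces with $W_{iT}=H_1\oplus\dots\oplus H_i$ for $0\le i\le n_0$, such that
\begin{equation}\label{E:chain}
\nabla h(x)-\nabla h(x_0)\in W_k\quad\Longrightarrow\quad\nabla f(x)\in W_{k+1}.
\end{equation}
Then the output of every $(N,m)$-run from $x_0$ agrees with $x_0$ on $H_{n_0}$.
\end{lemma}

\begin{proof}
Write $z_0=\nabla h(x_0)$, so that $Z_1\subset z_0+W_1$. Suppose that $Z_j\subset z_0+W_k$ with $k\le(n_0-1)T$, and let $i=\lceil k/T\rceil$. Since $\nabla h^*$ acts factor by factor, all points of $X_j$ agree with $x_0$ on $H_{i+1},\dots,H_{n_0}$.

Let $j<N$. If $j$ is not a mixing step, \eqref{E:chain} gives $Z_{j+1}\subset z_0+W_{k+1}$. If it is, then $\nabla h(x_j)\in z_0+W_{iT}$, and so $Z_{j+1}\subset z_0+W_{iT+1}\subset z_0+W_{k+T}$. The index therefore never exceeds $N+mT\le(n_0-1)T$. The first paragraph, applied with $j=N$, gives the result.
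\end{proof}

\section{Estimations for a recursive objective function}\label{S:est}
Let $\sigma:\R\to(0,1)$ be an increasing $1$-Lipschitz bijection, applied to vectors coordinatewise. It is the mirror map of the kernel
$$h_\sigma(x)=\sum_i\int_{1/2}^{x_i}\sigma^{-1}(u)\,du$$
on the unit cube. Fix integers $n_0,n\ge2$ and $d\ge1$, and a rational number $\omega\in(0,1]$. Set
$$J=\lceil\log_2(100\max\{n_0,n\})\rceil,\qquad R=4J+5,\qquad\delta=2^{-J},\qquad\theta_j=2^j\delta\quad(1\le j\le J),$$
so that $J\ge8$, $\theta_J=1$ and $\sum_j\theta_j<2$. Choose $b>0$ with
$$\sigma(-b)\le\delta,\qquad\sigma(b)\ge1-\delta .$$

\subsection{The tree and the coordinates}
The nodes are arranged in ordered groups. The top group $G_0$ has $n_0$ nodes, of depth $0$. Each node $v$ of depth less than $d$ has $J$ child groups $G(v,1),\dots,G(v,J)$, each with $n$ nodes one level deeper. Nodes of depth $d$ are leaves, and sums over their child groups are empty. The $i$-th \emph{branch} consists of the $i$-th top node and its descendants.

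For $v\in G$, let $i(v)\in\{1,\dots,|G|\}$ be its position, and let $\rho_v=1/(10|G|)$. Then
\begin{equation}\label{E:rho}
10\delta\le\rho_v\le\tfrac1{20},\qquad 5i(v)\rho_v\le\tfrac12 .
\end{equation}
Put $\omega_v=\omega$ for $v\in G_0$, $\omega_v=1$ otherwise, and $\omega_{v,j}=\max\{\omega_v,\theta_j\}$. Thus $\omega_{v,j}$ is nondecreasing in $j$, and $\omega_{v,J}=1$.

Each node has a duration, a starting date and an ending date:
$$T_v=1+n+\dots+n^{d-\operatorname{depth}(v)},\qquad\tau(v)=\tau(v')+1+(i(v)-1)T_v,\qquad\bar\tau(v)=\tau(v)+T_v-1 .$$
Here $v'$ is the parent of $v$, with $\tau(v')=0$ if $v\in G_0$. The successor of $v$ in its group starts at $\bar\tau(v)+1$. In each child group of $v$, the first node starts at $\tau(v)+1$ and the last one ends at $\bar\tau(v)$. With $T=1+n+\dots+n^d$, the dates of the $i$-th branch lie in $((i-1)T,iT]$.

Define weights by
$$\mu_v=M\quad(v\in G_0),\qquad\mu_{G(v,j)}=\theta_j\,\omega_{v,j}\,\mu_v,\qquad\mu_w=\frac{\mu_G}{Rn}\quad(w\in G\ne G_0),$$
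where $M$ is a positive integer that makes all of them integers. Let $\mathcal I$ be the disjoint union of a block $I_G$ of size $\mu_G$ for each $G\neq G_0$, and two blocks $I_v^+,I_v^-$ of size $7\mu_v$ for each node $v$. The blocks $I_v^\pm$ and $I_{G(v,j)}$ are assigned to the branch of $v$.

For $x\in\R^{\mathcal I}$, let $\chi_G$ and $r_v^\pm$ be the means of $x$ over $I_G$ and $I_v^\pm$, and put $\chi_{G_0}=1$. Define
\begin{equation}\label{E:xi}
\xi_v(x)=\chi_G-\sum_{j}\theta_j\chi_{G(v,j)}-7r_v^++7r_v^-\qquad(v\in G).
\end{equation}
We give $\R^{\mathcal I}$ its usual inner product. Let $E$ be the space of vectors indexed by the nodes, with inner product $\sum_v\mu_vy_vy'_v$. Then $\xi(x)=Ax+e$, where $e$ is the indicator vector of $G_0$, and $A:\R^{\mathcal I}\to E$ is linear and block diagonal with respect to the branches. We also write
$$E_k=\{y\in E:\ y_v=0\text{ whenever }\tau(v)>k\}.$$

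Let $z_0$ equal $-4jb$ on $I_{G(v,j)}$ and $-(R-1)b$ on $I_v^\pm$, and let $x_0=\sigma(z_0)$. By the choice of the weights, for every $y\in E$,
\begin{equation}\label{E:logit}
z_0-A^*y=\begin{cases}
\dfrac{y_v}{\omega_{v,j}}-4jb-\dfrac1{Rn}\displaystyle\sum_{w\in G(v,j)}y_w&\text{on }I_{G(v,j)},\\[12pt]
\pm y_v-(R-1)b&\text{on }I_v^\pm .
\end{cases}
\end{equation}
Finally, fix $\eta\ge0$ such that
\begin{equation}\label{E:eta}
\eta Rb\,\omega_v\le\rho_v/2\quad\text{for every node }v,
\end{equation}
and define
$$\Xi(y)=\xi\big(\sigma(z_0-A^*y)\big)-\eta y .$$
Applying \eqref{E:eta} to a leaf shows that $\eta Rb\le1$. Section \ref{S:entropy} only uses the case $\omega=1$, $\eta=0$.

\subsection{The objective function}
For $p\in E$, define, starting from the leaves,
\begin{align*}
P_v(p)&=\max\Big\{p_v+30\sum_j\theta_jQ_{G(v,j)}(p)-5i(v)\rho_v,\ \ |p_v|-3\Big\},\\
Q_G(p)&=\max\Big\{0,\ \max_{v\in G}P_v(p)\Big\}.
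\end{align*}
These functions are convex. Let $q$ be the Moreau envelope
\begin{equation}\label{E:q}
q(u)=\min_{p\in E}\Big\{Q_{G_0}(p)+\frac\Lambda2\|p-u\|^2\Big\},\qquad\Lambda=\frac{10}{M}\Big(n_0+\frac{n(30Rn)^d}{\omega}\Big).
\end{equation}
It is convex and $\Lambda$-smooth, with $0\le q\le Q_{G_0}$.

\begin{remark}
The mechanism is as follows. To uncover the successor of $v$, a method must lower $P_v$. Increasing $y_v$ lowers $\xi_v$ by turning on the blocks $I_{G(v,1)},I_{G(v,2)},\dots$ one after another. Once $\xi_v$ has dropped by about $\theta_j$, a block of comparable scale is fully on, and its group cancels the gain until that group has itself been solved. A mixture can keep all blocks only slightly on, but it can do so only in branches that have already been reached.
\end{remark}

\begin{lemma}\label{L:norm}
We have $\|A\|^2\le R$. For every $u\in E$, the minimizer $p$ in \eqref{E:q} satisfies $|p_v-u_v|\le\rho_v$ for all $v$.
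\end{lemma}

\begin{proof}
The number $(Ax)_v$ is given by \eqref{E:xi} with $\chi_{G_0}$ replaced by $0$. Since $\theta_j/\omega_{v,j}\le1$, the Cauchy--Schwarz inequality yields
$$(Ax)_v^2\le(J+15)\Big(\chi_G^2+\sum_j\theta_j\omega_{v,j}\chi_{G(v,j)}^2+7(r_v^+)^2+7(r_v^-)^2\Big).$$
Multiply by $\mu_v$ and sum over $v$. For $G\ne G_0$, we have $\sum_{v\in G}\mu_v=\mu_G/R$. Also, the size of a block times its squared mean is at most the sum of its squared entries. Hence $\|A\|^2\le(J+15)(1+1/R)\le R$.

The function $Q_{G_0}$ is $\Theta_v$-Lipschitz in the scalar $p_v$, where $\Theta_v=1$ on $G_0$ and $\Theta_w=30\theta_j\Theta_v$ for $w\in G(v,j)$. Since $\Lambda(u-p)\in\partial Q_{G_0}(p)$, we get $|p_v-u_v|\le\Theta_v/(\Lambda\mu_v)$. On $G_0$, this is at most $1/(10n_0)$. Passing from $v$ to a node of $G(v,j)$ multiplies $\Theta/\mu$ by $30Rn/\omega_{v,j}$. Every other node therefore has $\Theta_v/\mu_v\le(30Rn)^d/(\omega M)\le\Lambda/(10n)$.
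\end{proof}

\begin{lemma}\label{L:main}
Let $k\ge0$ and $y\in E_k$, and let $\chi_G,r_v^\pm$ be the block means of $\sigma(z_0-A^*y)$. Suppose that $|p_w-\Xi_w(y)|\le\rho_w$ for all nodes $w$ of some branch. Then, for every node $v\in G$ of that branch:
\begin{enumerate}
\item[(i)] if $|y_v|>Rb$, then $P_v(p)\ge1$;
\item[(ii)] if $\tau(v)>k$, then $P_v(p)\le\chi_G-5i(v)\rho_v+\rho_v$, and $P_w(p)<0$ for every child $w$ of $v$;
\item[(iii)] if $\bar\tau(v)>k$, then $P_v(p)\ge\chi_G-5i(v)\rho_v-3\rho_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $y_v>Rb$, then \eqref{E:logit} gives $r_v^+\ge1-\delta$ and $r_v^-\le\delta$, so $\Xi_v(y)\le1-7(1-2\delta)$. If $y_v<-Rb$, we get $\Xi_v(y)\ge-2+7(1-2\delta)$ in the same way. In both cases $|p_v|\ge4$, by \eqref{E:rho}.

(ii) We use induction from the leaves. The vector $y$ vanishes at $v$ and at its descendants, so $r_v^+=r_v^-$ and $\chi_{G(v,j)}=\sigma(-4jb)\le\delta$. By induction, each child $w$ satisfies $P_w(p)\le\delta-4\rho_w<0$, and so $Q_{G(v,j)}(p)=0$ for all $j$. Moreover, $\Xi_v(y)\in[\chi_G-2\delta,\chi_G]$. Thus the first entry in the definition of $P_v$ obeys the stated bound. So does the second, which is less than $-1$.

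(iii) We again use induction from the leaves. By (i), we may assume that $|y_v|\le Rb$. If $v$ is a leaf, then $\tau(v)=\bar\tau(v)>k$, so $\Xi_v(y)=\chi_G$ and the claim follows.

Otherwise, abbreviate $\chi_j=\chi_{G(v,j)}$ and $Q_j=Q_{G(v,j)}(p)$. The last node of $G(v,j)$ ends at $\bar\tau(v)>k$, so the induction hypothesis gives $Q_j\ge\chi_j-\frac12-\frac3{20}$. We claim that
\begin{align}
y_v\ge(4j+2)b\,\omega_{v,j}&\quad\Longrightarrow\quad Q_j\ge\tfrac13,\label{E:on}\\
y_v\le(4j-2)b\,\omega_{v,j}&\quad\Longrightarrow\quad\chi_j\le\delta+Q_j.\label{E:off}
\end{align}
If some $w\in G(v,j)$ has $|y_w|>Rb$, then $Q_j\ge1$ by (i), and both conclusions hold. If not, the last term in the first line of \eqref{E:logit} has absolute value at most $b$. Then $\chi_j\ge1-\delta$ under the hypothesis of \eqref{E:on}, and $\chi_j\le\delta$ under that of \eqref{E:off}. This proves the claim.

Set $S=\sum_j\theta_j\chi_j+7r_v^++\eta y_v$. Since $p_v\ge\chi_G-S-\rho_v$, it is enough to show that
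\begin{equation}\label{E:S}
S\le30\sum_j\theta_jQ_j+2\rho_v .
\end{equation}
If $y_v\ge(4J+2)b$, then $S\le2+7+1\le30\theta_JQ_J$ by \eqref{E:on}.

If $y_v<(4J+2)b$, let $l$ be the smallest index with $y_v<(4l+2)b\,\omega_{v,l}$. Then $r_v^+\le\delta$, and \eqref{E:off} applies to every $j>l$. By \eqref{E:eta},
$$\eta y_v\le\eta Rb(\omega_v+\theta_l)\le\frac{\rho_v}{2}+\theta_l .$$
As $\sum_{j\le l}\theta_j\le2\theta_l$, we arrive at
$$S\le3\theta_l+\sum_{j>l}\theta_jQ_j+9\delta+\frac{\rho_v}2 .$$
If $l=1$, then $3\theta_l=6\delta$. If $l>1$, the minimality of $l$ and \eqref{E:on} give $3\theta_l=6\theta_{l-1}\le18\theta_{l-1}Q_{l-1}$. In both cases \eqref{E:S} follows, because $15\delta\le\frac32\rho_v$.
\end{proof}

\begin{proposition}\label{P:hard}
The function $q$ has the following properties.
\begin{enumerate}
\item[(a)] Let $k\ge0$ and $y\in E_k$. If $u\in E$ agrees with $\Xi(y)$ on every branch $i$ with $iT>k$, then $\nabla q(u)\in E_{k+1}$.
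\item[(b)] If $u\in E$ agrees with $\xi(x_0)$ on the last branch, then $q(u)\ge\frac25$.
\item[(c)] There is $x^*\in(0,1)^{\mathcal I}$ such that $q(\xi(x^*))=0$ and
\begin{equation}\label{E:cost}
\Lambda D_{h_\sigma}(x^*,x_0)\le20Rb\Big(n_0^2+\frac{n_0n(30Rn)^d}{\omega}\Big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
In (a) and (b), let $p$ be the minimizer in \eqref{E:q}.

(a) By Lemma \ref{L:norm}, Lemma \ref{L:main} applies to every branch that contains a node ending after $k$. Let $w\in G$ with $\tau(w)>k+1$. If $w$ is the first node of $G$, then $G\ne G_0$ and the parent of $w$ starts at $\tau(w)-1>k$. Hence $P_w(p)<0\le Q_G(p)$, by (ii). Otherwise, the predecessor $v$ of $w$ ends at $\tau(w)-1>k$, and (ii) and (iii) give
$$P_w(p)\le\chi_G-5i(v)\rho_v-4\rho_v<P_v(p)\le Q_G(p).$$
The variable $p_w$ enters $Q_{G_0}$ only through $P_w$, which is strictly inactive in both cases. Small changes of $p_w$ therefore leave $Q_{G_0}$ unchanged. Since $\nabla q(u)\in\partial Q_{G_0}(p)$, its $w$-th coordinate is zero.

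(b) For the last top node $v$, we have $u_v\ge1-2\delta$. Hence
$$q(u)\ge Q_{G_0}(p)\ge p_v-\tfrac12\ge\tfrac12-2\delta-\rho_v\ge\tfrac25 .$$

(c) Let $x^*$ equal $\frac27$ on the blocks $I_v^+$ with $v\in G_0$, and $x_0$ elsewhere. Lemma \ref{L:main}(ii), with $k=0$ and $p=\Xi(0)=\xi(x_0)$, shows that $Q_G(\xi(x_0))=0$ for all $G\ne G_0$. These functions do not depend on the top coordinates, which are the only ones where $\xi(x^*)$ and $\xi(x_0)$ differ. For $v\in G_0$, we have $\xi_v(x^*)\in[-1-2\delta,-1+7\delta]$, so $P_v(\xi(x^*))<0$. Thus $q(\xi(x^*))=0$.

Each of the $7Mn_0$ modified coordinates contributes at most
$$\tfrac27\big(\sigma^{-1}(\tfrac27)+(R-1)b\big)\le\tfrac27Rb$$
to the Bregman distance. Hence $D_{h_\sigma}(x^*,x_0)\le2Mn_0Rb$, which gives \eqref{E:cost}.
\end{proof}

\section{Convergence rate with a budget of mixing steps}\label{S:upper}
We return to a general problem \eqref{P}. Let $\kappa\in[1,\infty]$ be a Lipschitz constant of $\nabla h$, with $\kappa=\infty$ if there is none. For $\kappa<\infty$ and an integer $\nu\ge1$, consider
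\begin{equation}\label{MBF}\tag{MBF}
\left\{\begin{array}{rcl}
x_{i,0}&=&\big(1-\frac1{t_i}\big)u_i+\frac1{t_i}v_i,\\[2pt]
x_{i,j+1}&=&\nabla h^*\big(\nabla h(x_{i,j})-\frac1L\nabla f(x_{i,j})\big),\qquad0\le j<\nu,\\[2pt]
u_{i+1}&=&x_{i,\nu},\\[2pt]
v_{i+1}&=&\nabla h^*\big(\nabla h(v_i)-\frac{t_i}{\kappa L}\sum_{j<\nu}\nabla f(x_{i,j})\big),
\end{array}\right.
\end{equation}
with $u_0=v_0=x_0$ and $t_i=\frac{i+2}2$. This scheme mixes once every $\nu$ gradients. The idea of placing an unaccelerated inner loop inside an accelerated one is familiar from \cite{MS,LMH}, and the outer analysis below follows \cite{AT,Tseng}.

\begin{theorem}\label{T:upper}
Let $f$ be convex and $L$-smooth, let $h$ be a kernel, and let $x_0\in C$ and $0\le m<N$. One of mirror descent, \eqref{AMD} and \eqref{MBF}, chosen according to $(N,m,\kappa)$ only, produces an $(N,m)$-run with
$$f(x_N)-f^*\le\frac{13\,LD_h(x^*,x_0)}{N+m^2+Nm/\kappa}.$$
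\end{theorem}

We use the three-point identity in the following form.

\begin{lemma}[Lemma 3.1 in \cite{CT}]\label{L:three}
Let $\ell$ be affine, $s>0$, $x\in C$ and $\nabla h(x^+)=\nabla h(x)-s\nabla\ell$. For every $w\in\dom h$,
$$s\ell(x^+)+D_h(x^+,x)=s\ell(w)+D_h(w,x)-D_h(w,x^+).$$
\end{lemma}

\subsection{Proof of Theorem \ref{T:upper}}
Write $D=D_h(x^*,x_0)$, and let $\ell_x\le f$ be the linearization of $f$ at $x$. By smoothness, strong convexity and Lemma \ref{L:three}, a mirror step of size $1/L$ from $x$ to $x^+$ satisfies
$$f(x^+)\le\ell_x(x^+)+LD_h(x^+,x)=\ell_x(w)+L\big(D_h(w,x)-D_h(w,x^+)\big).$$
Taking $w=x$ shows that $f$ does not increase. If $\nu$ such steps lead from $x$ to $u$, and $\bar\ell\le f$ is the mean of the $\nu$ linearizations, summation gives
\begin{equation}\label{E:inner}
f(u)\le\bar\ell(w)+\frac L\nu D_h(w,x)\qquad(w\in\dom h).
\end{equation}
With $\nu=N$ and $w=x^*$, this is the classical bound $LD/N$ for mirror descent.

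Now consider \eqref{MBF}. Let $K=\kappa L/\nu$, let $\bar\ell_i$ be the mean linearization of the $i$-th inner loop, and set $w_i=(1-\frac1{t_i})u_i+\frac1{t_i}v_{i+1}$. Since $w_i-x_{i,0}=(v_{i+1}-v_i)/t_i$ and $D_h(w,x)\le\frac\kappa2\|w-x\|^2$, inequality \eqref{E:inner} gives
\begin{equation}\label{E:outer}
f(u_{i+1})\le\bar\ell_i(w_i)+\frac K{2t_i^2}\|v_{i+1}-v_i\|^2\le\Big(1-\frac1{t_i}\Big)f(u_i)+\frac1{t_i}\bar\ell_i(v_{i+1})+\frac K{t_i^2}D_h(v_{i+1},v_i).
\end{equation}
Lemma \ref{L:three}, with $\ell=\bar\ell_i$, $s=t_i/K$ and $w=x^*$, then yields
$$t_i^2\big(f(u_{i+1})-f^*\big)+KD_h(x^*,v_{i+1})\le t_i(t_i-1)\big(f(u_i)-f^*\big)+KD_h(x^*,v_i).$$
Put $t_{-1}=0$. As $t_i(t_i-1)\le t_{i-1}^2$, the energy $t_{i-1}^2(f(u_i)-f^*)+KD_h(x^*,v_i)$ is nonincreasing, and so
\begin{equation}\label{E:acc}
f(u_{m+1})-f^*\le\frac{4KD}{(m+2)^2}.
\end{equation}
Take $\nu=\lfloor N/(m+1)\rfloor\ge N/(2m+2)$. Computing $u_{m+1}$ uses at most $N$ gradients, the only mixing steps are $x_{1,0},\dots,x_{m,0}$, and the error is at most $8\kappa LD/(N(m+2))$.

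For \eqref{AMD}, inequality \eqref{E:outer} holds with $K=L$ and $\bar\ell_i=\ell_{x_i}$, by smoothness alone. Hence \eqref{E:acc} gives the error $4LD/(m+2)^2$, with $m+1$ gradients and at most $m$ mixing steps.

A run with fewer than $N$ gradients is completed by repeating a query. The smallest $B$ of the available bounds satisfies $BN\le LD$, $Bm^2\le4LD$ and $BNm/\kappa\le8LD$. Adding these inequalities finishes the proof.\hfill$\square$

\section{Lower bound for the Fermi--Dirac entropy}\label{S:entropy}
The Fermi--Dirac entropy is
$$h(x)=\sum_i\big(x_i\ln x_i+(1-x_i)\ln(1-x_i)\big).$$
Up to a constant, it is $h_\sigma$ for the logistic function $\sigma(t)=1/(1+e^{-t})$. Here $\kappa=\infty$, and Theorem \ref{T:upper} is nearly optimal for all $N$ and $m$.

\begin{theorem}\label{T:entropy}
Let $h$ be the Fermi--Dirac entropy. For every $\varepsilon>0$, there is $c_\varepsilon>0$ with the following property. For all integers $0\le m<N$ and every $L>0$, there exist a finite set $\mathcal I$, a point $x_0\in(0,1)^{\mathcal I}$, and a convex $L$-smooth function $f:\R^{\mathcal I}\to\R$ with a minimizer $x^*\in(0,1)^{\mathcal I}\setminus\{x_0\}$, such that every $(N,m)$-run from $x_0$ satisfies
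$$f(x_N)-f^*\ge\frac{c_\varepsilon}{N^\varepsilon}\cdot\frac{LD_h(x^*,x_0)}{N+m^2}.$$
\end{theorem}

In this section and the next, we use Section \ref{S:est} with the logistic function and
\begin{equation}\label{E:param}
n_0=2m+2,\qquad d=\Big\lceil\frac2\varepsilon\Big\rceil,\qquad n=\Big\lfloor\Big(\frac N{m+1}\Big)^{1/d}\Big\rfloor+1,\qquad b=J .
\end{equation}
This $b$ is admissible because $\sigma(-J)=1-\sigma(J)\le e^{-J}$. We have $2\le n\le2(N/(m+1))^{1/d}$, and therefore
$$(m+1)T\ge(m+1)n^d\ge N,\qquad n_0n^{d+1}\le2^{d+2}N^{1+\varepsilon/2},\qquad b\le R=\mathcal O(\ln(2N)).$$
Consequently, \eqref{E:cost} gives
\begin{equation}\label{E:cost2}
\Lambda D_{h_\sigma}(x^*,x_0)\le C_\varepsilon R^{d+2}N^{\varepsilon/2}\Big(m^2+\frac N\omega\Big),
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$. Multiplying $f$ by a positive constant does not change the runs, so it suffices to prove each lower bound for one value of $L$.

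\subsection{Proof of Theorem \ref{T:entropy}}
Take $\omega=1$, $\eta=0$ and $f=q\circ\xi$. By Lemma \ref{L:norm}, $f$ is $L$-smooth with $L=R\Lambda$. By Proposition \ref{P:hard}(c), $x^*$ is a minimizer and $f^*=0$.

Let $H_i$ be the coordinate subspace of the blocks of the $i$-th branch, and set
$$W_k=A^*E_k+\sum_{i:\ iT\le k}H_i .$$
Then $W_{iT}=H_1\oplus\dots\oplus H_i$. Suppose that $\nabla h(x)\in z_0+W_k$. There is $y\in E_k$ such that $\nabla h(x)=z_0-A^*y$ on all branches with $iT>k$. On these branches, $\xi(x)=\Xi(y)$. Proposition \ref{P:hard}(a) gives
$$\nabla f(x)=A^*\nabla q(\xi(x))\in A^*E_{k+1}\subset W_{k+1}.$$
Thus Lemma \ref{L:clock} applies, and $\xi(x_N)$ agrees with $\xi(x_0)$ on the last branch. By Proposition \ref{P:hard}(b), $f(x_N)-f^*\ge\frac25$. On the other hand, \eqref{E:cost2} gives
$$LD_h(x^*,x_0)\le C_\varepsilon R^{d+3}N^{\varepsilon/2}(N+m^2).$$
Since $R^{d+3}N^{-\varepsilon/2}$ is bounded in terms of $\varepsilon$, the theorem follows.\hfill$\square$

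\begin{remark}
In Lemma \ref{L:clock}, we only used that mixtures agree with $x_0$ on the factors that have not been reached. Theorem \ref{T:entropy} therefore remains true if the mixing steps and the output are \emph{arbitrary} points of the open cube that agree with $x_0$ at every coordinate where all previous gradients vanish.
\end{remark}

\begin{remark}
For a fixed $m$, the conclusion holds for every kernel $h_\sigma$, with $c_\varepsilon$ depending also on $\sigma$ and $m$. This includes the logarithmic barrier of the cube and the Hellinger kernel. To see it, keep $n$ fixed and take $d=\lfloor\log_nN\rfloor+1$. Then $T\ge N$, and $J,R,b$ do not depend on $N$. The same proof and \eqref{E:cost} give an error of at least $\frac25$, with
$$LD_{h_\sigma}(x^*,x_0)=\mathcal O\big(N^{\ln(30Rn)/\ln n}\big).$$
The exponent tends to $1$ as $n\to\infty$, because $R=\mathcal O(\ln n)$.
\end{remark}

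\section{Lower bound for kernels with bounded curvature}\label{S:cond}
The term $Nm/\kappa$ in Theorem \ref{T:upper} dominates when $\kappa\le m\le N/\kappa$. We now show that this regime is also nearly optimal.

\begin{theorem}\label{T:cond}
For every $\varepsilon>0$, there are $c_\varepsilon>0$ and $N_\varepsilon$ with the following property. Let $N\ge N_\varepsilon$, $0\le m<N$, $N^\varepsilon\le\kappa<\infty$ and $L>0$. There exist a Euclidean space $H$, a $C^\infty$ kernel $h:H\to\R$ with $I\preceq\nabla^2h\preceq\kappa I$, a point $\tilde x_0$, and a convex $L$-smooth function $f$ with a minimizer $\tilde x^*\ne\tilde x_0$, such that the output $\tilde x_N$ of every $(N,m)$-run from $\tilde x_0$ satisfies
$$f(\tilde x_N)-f^*\ge\frac{c_\varepsilon}{N^\varepsilon}\cdot\frac{LD_h(\tilde x^*,\tilde x_0)}{N+m^2+Nm/\kappa}.$$
\end{theorem}

\begin{proof}
Use \eqref{E:param} together with
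$$\eta=\frac R\kappa,\qquad\frac1\omega=\Big\lceil\frac{20n_0R^3}\kappa\Big\rceil .$$
Then $\eta Rb\le R^3/\kappa$, so \eqref{E:eta} holds on $G_0$. Since $n\le2N^{\varepsilon/2}$ and $\kappa\ge N^\varepsilon$, we have $R^3/\kappa\le1/(20n)$ once $N$ is large in terms of $\varepsilon$. This gives \eqref{E:eta} at the other nodes, as well as $\eta\le1$.

Let $H=E$ and $f=q$, so that $L=\Lambda$. Define
$$\psi(\zeta)=h_\sigma^*(z_0+A^*\zeta)+\langle e,\zeta\rangle+\frac\eta2\|\zeta\|^2,\qquad h=R\,\psi^* .$$
Since $0<\sigma'\le\frac14$, Lemma \ref{L:norm} gives $\eta I\preceq\nabla^2\psi\preceq(\frac R4+\eta)I\preceq RI$. Hence $h$ is $C^\infty$, with $I\preceq\nabla^2h\preceq\kappa I$. It is a sum of kernels over the branches, and
$$\nabla h^*(z)=\nabla\psi(z/R)=\Xi(-z/R).$$
Take $\tilde x_0=\Xi(0)=\xi(x_0)$, so that $\nabla h(\tilde x_0)=0$. Proposition \ref{P:hard}(a) gives \eqref{E:chain} with $W_k=E_k$. By Lemma \ref{L:clock} and Proposition \ref{P:hard}(b), $f(\tilde x_N)\ge\frac25$.

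Let $x^*$ be as in Proposition \ref{P:hard}(c), and let $\tilde x^*=\xi(x^*)$, so that $f(\tilde x^*)=f^*=0$. The Fenchel inequality gives
$$\psi(\zeta)\ge\langle\zeta,\tilde x^*\rangle+\langle z_0,x^*\rangle-h_\sigma(x^*)\qquad(\zeta\in E).$$
Therefore,
$$D_h(\tilde x^*,\tilde x_0)=R\big(\psi^*(\tilde x^*)+\psi(0)\big)\le R\big(h_\sigma(x^*)-\langle z_0,x^*\rangle+h_\sigma^*(z_0)\big)=RD_{h_\sigma}(x^*,x_0).$$
Finally, $N/\omega\le N+40R^3N(m+1)/\kappa\le41R^3(N+Nm/\kappa)$. By \eqref{E:cost2},
$$LD_h(\tilde x^*,\tilde x_0)\le41\,C_\varepsilon R^{d+6}N^{\varepsilon/2}\Big(N+m^2+\frac{Nm}\kappa\Big),$$
and $R^{d+6}N^{-\varepsilon/2}$ is bounded in terms of $\varepsilon$.
\end{proof}

\begin{remark}
Let $m$ be of order $N^\alpha$ with $\alpha\in[0,1]$, and let $\kappa=N^\gamma$ with $\gamma>0$. By Theorems \ref{T:upper} and \ref{T:cond}, the optimal worst-case error, in units of $L$ times the initial Bregman distance, is $N^{-p+o(1)}$ with
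$$p=\max\{1,\ 2\alpha,\ 1+\alpha-\gamma\}.$$
For the Fermi--Dirac entropy, $p=\max\{1,2\alpha\}$. Some restriction on $\kappa$ is necessary: for $\kappa=1$, algorithm \eqref{ABF} with $g=0$ has $p=2$ without any mixing.
\end{remark}

\section{Lower bound for the forward backward order}\label{S:fb}
FISTA combines primal points at every iteration, but uses only the current gradient in its backward step. Its entropic version on the simplex $\Delta$, with a constant step and arbitrary extrapolation, is
\begin{equation}\label{BF}\tag{B-FISTA}
x_k\in\Delta\cap\aff\{y_0,\dots,y_k\},\qquad y_{k+1,i}=\frac{x_{k,i}\,e^{-s\partial_if(x_k)}}{\sum_jx_{k,j}\,e^{-s\partial_jf(x_k)}} .
\end{equation}
A short argument shows that this much mixing is not sufficient by itself.

\begin{proposition}
For every $N\ge1$ and $s>0$, there are a linear function $f$ on the simplex $\Delta\subset\R^{N+2}$, with minimizer $x^*$, and a positive $y_0\in\Delta$ such that, for every sequence satisfying \eqref{BF} and every $x\in\Delta\cap\aff\{y_0,\dots,y_N\}$,
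$$f(x)-f(x^*)\ge\frac{\mathrm{KL}(x^*\|y_0)}{16\,sN}.$$
\end{proposition}

\begin{proof}
Let $\beta=100^{-N}$. Set $a_i=1+i/N$ and $y_{0,i}=(1-\beta)/(N+1)$ for $0\le i\le N$, and set $a_{N+1}=3$ and $y_{0,N+1}=\beta$. Take $f(x)=\frac1s\sum_ix_i\ln(3/a_i)$. Then $x^*$ is the last vertex, $f(x^*)=0$ and $\mathrm{KL}(x^*\|y_0)=N\ln100$.

Each step multiplies the $i$-th coordinate by $a_i$ and normalizes. By induction, $x_i=y_{0,i}\,\pi(a_i)$ for a polynomial $\pi$ of degree at most $N$. The $i$-th Lagrange polynomial of the nodes $a_0,\dots,a_N$ has, at the point $3$, absolute value at most
$$\frac{(2N)^N}{i!\,(N-i)!}\le(4e)^N\le11^N .$$
Since $\pi(a_i)\ge0$ and $\sum_{i\le N}\pi(a_i)\le(N+1)/(1-\beta)$, we get $x_{N+1}\le22^N\beta/(1-\beta)<\frac14$. Hence $f(x)\ge\frac3{4s}\ln\frac32\ge\frac{\ln100}{16s}$.
\end{proof}

\section{Conclusions}\label{S:concl}
In Euclidean geometry, \eqref{ABF} accelerates without evaluating any gradient at a mixture. For the Fermi--Dirac entropy, and for the worst kernel with condition number at least a fixed positive power of $N$, span methods need $N^{1-o(1)}$ such evaluations to reach the rate $\mathcal O(1/N^2)$. In both settings, we determined the optimal rate for every budget of mixing steps, up to a factor $\mathcal O(N^\varepsilon)$.

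The hard instances, including their starting points, depend on $N$ and $m$. The lower bounds do not cover methods that move coordinates untouched by all previous gradients, for example by recentering. We do not know whether the factor $N^\varepsilon$ can be removed.

\end{document}
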